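\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\odd}{odd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Solve}{\textup{\textsc{Solve}}}

\begin{document}
\title{Euclidean TSP with Predictions:\\ $\OPT+\eps\eta$ in the Plane, $\OPT+2\eta$ in Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Eliáš, Grandoni, Polak and Vercesi showed that a heatmap with L1 error $\eta$ can be converted into a TSP tour of weight at most $\OPT+2\eta$, and Li showed that the coefficient $2$ is optimal for general metrics. Heatmaps are mostly used on Euclidean instances, which have approximation schemes. We ask whether these instances also have a scheme whose loss is $\eps\eta$ rather than $\eps\OPT$. The answer depends on the dimension. In the plane, and in all weighted planar graphs, we find a tour of weight at most $\OPT+\eps\eta$ in quasi-polynomial time. In three-dimensional Euclidean space, finding a tour of weight $\OPT+(2-\eps)\eta$ is NP-hard.
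\end{abstract}

\section{Introduction}

We consider the Traveling Salesperson Problem (TSP) on points of a Euclidean space. The input comes with a \emph{heatmap}, which scores each edge by the belief that a good tour uses it. Eliáš, Grandoni, Polak and Vercesi~\cite{EGPV} introduced the task of turning a heatmap into a tour whose excess weight is bounded in terms of the heatmap's error $\eta$. Their variant of Christofides' algorithm has excess at most $2\eta$ in every metric.

We determine how far geometry can lower this coefficient, for algorithms running in quasi-polynomial time. In the plane it can be made arbitrarily small. From dimension three on, it cannot be lowered at all, under a standard complexity assumption. Neither statement follows from the two lines of work that lead to the question.

\paragraph{Algorithms with predictions.}
For general metrics, the coefficient was shown to be at least $1/122$ in~\cite{EGPV}, and Li~\cite{Li} raised this to the tight value $2$. Neither lower bound uses Euclidean instances. On the algorithmic side, \cite{EGPV} uses the geometry of the plane to reduce the running time, but not the coefficient.

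\paragraph{Approximation schemes.}
The schemes of Arora~\cite{Arora} and Mitchell~\cite{Mitchell} have excess $\eps\OPT$. To obtain excess $\eps\eta$ from such a scheme, one has to run it with accuracy $\eps\eta/\OPT$. In the plane this takes time $2^{O(\OPT/(\eps\eta))}\,\mathrm{poly}(n)$ with the scheme of~\cite{KNW}. Thus the computation gets slower as the prediction gets better: for $\eta=\OPT/\sqrt n$, the bound is exponential in $\sqrt n$.

\subsection{Our results}

\paragraph{Definition of the error.}
Following~\cite{EGPV}, the error of a heatmap $p\in[0,1]^E$ with respect to a tour $X^*$ is
\[
\eta(p,X^*)=\sum_{e\in E}\big|p_e-\chi^{X^*}(e)\big|\,w(e).
\]
If the prediction is a set or multiset $P$ of edges, its error is $\eta(P,X^*)=w(P\Delta X^*)$.

\paragraph{Euclidean TSP in the plane.}
Our running time does not depend on the ratio $\OPT/\eta$, and the algorithm need not know $\eta$.

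\begin{theorem}\label{thm:plane}
There is a deterministic algorithm which, given $n$ points in the Euclidean plane, a heatmap $p$ and $\eps\in(0,1]$, runs in time $2^{O(\eps^{-1}\log^5(n/\eps))}$ and finds a tour $X$ with
\[
w(X)\le w(X^*)+\eps\,\eta(p,X^*)\qquad\text{for every tour }X^*.
\]
\end{theorem}

Taking $\eps=1/\log n$ gives weight $\OPT+o(\eta)$, still in quasi-polynomial time.

\paragraph{Graphical TSP in planar graphs.}
We derive Theorem~\ref{thm:plane} from a statement about graphs. Given a nonempty set $R$ of \emph{terminals}, a tour is a multiset of edges in which all degrees are even and all terminals lie in one component. The case $R=V$ is the graphical TSP of~\cite{EGPV}.

\begin{theorem}\label{thm:planar}
There is a deterministic algorithm which, given a connected planar graph on $n$ vertices with positive edge weights, terminals $R$, a multiset $P$ of edges and $\eps\in(0,1]$, runs in time $2^{O(\eps^{-1}\log^5(n/\eps))}$ and finds a tour $X$ with
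\[
w(X)\le w(X^*)+\eps\,w(P\Delta X^*)\qquad\text{for every tour }X^*.
\]
\end{theorem}

In both theorems, arithmetic on edge weights is counted at unit cost.

\paragraph{Euclidean TSP in space.}
Arora's scheme works in every fixed dimension. Nevertheless, the algorithm of~\cite{EGPV}, which uses only the triangle inequality, has the best possible coefficient already in $\R^3$.

\begin{theorem}\label{thm:space}
Let $0\le c<2$. Given points with integer coordinates in Euclidean $\R^3$ and a set $P$ of edges, it is NP-hard to find a tour of weight at most $\OPT+c\,\eta$. This holds even if $\eta$ is the largest error of $P$ with respect to an optimal tour.
\end{theorem}

Hence, unless NP has quasi-polynomial algorithms, the infimum of the coefficients achievable in quasi-polynomial time is $0$ in $\R^2$ and $2$ in $\R^d$ for every $d\ge3$. We do not know whether Theorem~\ref{thm:plane} holds with polynomial running time.

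\section{Related work}

\paragraph{TSP with predictions.}
Making the predicted edges free is the central step in~\cite{AEPV,EGPV}, and we use the same modified weights. The closest result to Theorem~\ref{thm:space} is that of Li~\cite{Li}. In Li's instances the prediction consists of one cycle per colour and one open path. An instance is cheap if the two ends of the path can be joined by a short route that meets all colours, and nearly three times as expensive to complete otherwise. We keep this outline. One cycle per colour also appears in a reduction for the rural postman problem~\cite{BFT}. The new difficulty is that a Euclidean route is not confined to a graph: it can change between alternatives anywhere, and close a cycle anywhere.

\paragraph{Approximation schemes in planar graphs.}
Without predictions, TSP has polynomial-time schemes in planar graphs~\cite{AGKKW}, also with terminals~\cite{Klein}. They pay for separators out of a spanner whose weight is proportional to $\OPT$, which is too much for our purpose. We instead guess a separator of the unknown solution, as Adamaszek and Wiese~\cite{AW} and Har-Peled~\cite{HP} do for packing problems. Pilipczuk, van Leeuwen and Wiese~\cite{PLW} brought this method, including its sampling step, to planar graphs by means of the Voronoi separators of Marx and Pilipczuk~\cite{MP}. Our contribution is a separator for the \emph{error} $P\Delta X^*$, built from two different metrics, whose cost is a small fraction of that error.

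\paragraph{Hardness of approximation.}
We start from the hardness of set cover~\cite{LY,Feige}. We amplify the gap by recursive composition, as is done for group Steiner trees~\cite{HK} and for labelled paths~\cite{CNV,Li}. Forcing an edge by subdividing it is a standard device, see~\cite{Lampis}.

\section{Notation and preliminaries}

For a multiset $A$ of edges, $A(e)$ is the multiplicity of $e$, $A|_{E'}$ is the restriction to $E'\subseteq E$, and $\odd(A)$ is the set of vertices of odd degree. Sums and differences are taken on multiplicities, and $(A\Delta A')(e)=|A(e)-A'(e)|$. An $S$-join is a set $J$ with $\odd(J)=S$. A lightest one can be found in polynomial time~\cite{EJ}.

To \emph{reduce} $A$ means to remove two copies of any edge of multiplicity at least $3$, as long as there is one. This preserves the support and $\odd(A)$. It increases neither $w(A)$ nor, if $P$ has multiplicities at most $2$, the error $w(P\Delta A)$.

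We break ties between paths by adding $2^i\xi$ to the length of the $i$-th edge, for an infinitesimal $\xi>0$. The unique shortest path between two vertices is called \emph{canonical}. Subpaths of canonical paths are canonical, and the shortest paths from all vertices to a given set form a forest of canonical paths.

\begin{observation}\label{obs:net}
Let $\lambda>0$. In a connected graph of total length $\ell$, any given vertex can be supplemented with at most $2\ell/\lambda$ others so that every vertex is within distance $\lambda$ of the resulting set.
\end{observation}
\begin{proof}
Walk around a doubled spanning tree from the given vertex. Pick the current vertex whenever the distance walked since the last pick exceeds $\lambda$.
\end{proof}

The next lemma is a version of the Voronoi separators of~\cite{MP}. We prove it because we need it for an arbitrary forest.

\begin{lemma}\label{lem:sep}
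There is a constant $c_0\ge1$ with the following property. Let $G$ be a simple planar graph on $n\ge4$ vertices with nonnegative masses on its edges, and let $\Phi$ be a spanning forest with $r$ rooted trees. Then there are at most $c_0\sqrt r$ paths in $\Phi$, each starting at a root, such that after deleting their vertex set $W$, the edges incident with any one component of $G-W$ carry at most half of the total mass.
\end{lemma}
\begin{proof}
Triangulate $G$ with edges of mass zero. Let $Q$ be the subgraph of the dual formed by the edges not in $\Phi$. It is connected because $\Phi$ has no cycle, and it has $2n-4$ vertices and $2n-6+r$ edges. Repeatedly deleting vertices of degree $1$ and suppressing vertices of degree $2$ leaves a planar multigraph with at most $2r$ vertices. So $Q$ has treewidth $O(\sqrt r)$. Put the mass of every edge on one of its two triangles. Then there is a set $\mathcal T$ of $O(\sqrt r)$ triangles such that every component of $Q-\mathcal T$ carries at most half of the mass. Take the paths in $\Phi$ from the roots to the corners of these triangles.

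We claim that, for $v\notin W$, all triangles at $v$ lie in one component of $Q-\mathcal T$. None of them is in $\mathcal T$. The children of $v$ are also outside $W$, so by induction the claim holds for them. Consider the two triangles at an edge $vv'$. If $vv'\notin\Phi$, they are adjacent in $Q$. If $v'$ is a child of $v$, they are in one component by induction. At most one edge at $v$ remains, and the triangles at $v$ are arranged in a cycle, so the claim follows. Adjacent vertices share a triangle. Hence all triangles at a component of $G-W$ lie in one component of $Q-\mathcal T$.
\end{proof}

\section{Algorithm for planar graphs}

Let $G=(V,E)$ be simple, connected and planar, with $n\ge4$ vertices and $m$ edges. Until Section~\ref{sec:top}, the weights are positive integers. We set
\[
h=\big\lceil\log_{8/7}(37m^2/\eps)\big\rceil,\qquad
\delta=\frac{\eps}{44h},\qquad
s=\big\lceil 10c_0^2\,\delta^{-1}\ln n\big\rceil .
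\]

We want to cut the graph so that the error is divided roughly evenly, and to pay only a $\delta$ fraction of the error for the cut. A separator that runs along predicted edges is cheap to include in the tour, which takes care of connectivity. It may be very long, however, so we cannot afford to repair parities along it. We therefore use paths that begin with a part that is short in the true weights, where parities can be repaired, and continue with a part that is cheap given the prediction. The second part will almost avoid the error, so that little repair is needed there.

\subsection{Description of Algorithm~\ref{alg:solve}}

\paragraph{Subproblems.}
A subproblem $I=(P,R,T,F,B,\mathcal Q)$ consists of a prediction $P$ with multiplicities at most $2$, terminals $R$, a set $T\subseteq V$, a set $F$ of edges that are already paid for, a set $B\subseteq V$ of \emph{anchors}, and a partition $\mathcal Q$ of $B$. A \emph{solution} is a multiset $Y$ with $\odd(Y)=T$ such that, in the graph $(V,Y+F)$,
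\begin{itemize}
\item every terminal is connected to some anchor, and
\item any two anchors in the same class of $\mathcal Q$ are connected.
\end{itemize}
Its \emph{error} is $w(P\Delta Y)$. The \emph{defects} of $I$ are the vertices of $\partial I=\odd(P)\Delta T$, and the \emph{width} of $I$ is $\max\{|B|,|\partial I|\}$. We put $w'(e)=0$ if $e\in P+F$, and $w'(e)=w(e)$ otherwise.

\paragraph{Splits.}
A \emph{spoke} is given by four vertices $r,u,z,v$. It consists of the canonical $w$-path from its \emph{root} $r$ to $u$, called the \emph{stem}, and the canonical $w'$-path from $u$ to $v$, called the \emph{tail}. The vertex $z$ lies on the tail. The \emph{bought part} of the spoke is the stem together with the tail from $u$ to $z$.

Take at most $s$ spokes. Let $W$ be their vertex set and $Z$ the edge set of their bought parts. Let $P_0$ be the restriction of $P$ to the bought parts of the tails. Let $C$ consist of $P_0$ and two copies of each edge of $Z$ that is not in $P_0+F$. Then $C+F$ contains $Z$, and $\odd(C)=\odd(P_0)$.

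Partition $E$ into \emph{pieces}: the edges incident with a component of $G-W$ form one piece, and each edge with both ends in $W$ is a piece by itself. List the pieces in any fixed order. Let $E_1$ be the union of an interval of the list, and let $E_2=E\setminus E_1$. For $i=1,2$, let $P_i=(P-P_0)|_{E_i}$, and let $R_i$ be the set of terminals outside $W$ whose incident edges lie in $E_i$. A \emph{split} of $I$ is a choice of the spokes, the interval, and two subproblems
\[
I_i=(P_i,R_i,T_i,F\cup Z,B',\mathcal Q_i),\qquad i=1,2,
\]
of width at most $hs+1$. The sets $T_i,B'$ and the partitions $\mathcal Q_i$ are otherwise arbitrary. There are $n^{O(hs)}$ splits.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\Solve(I,j)$}\label{alg:solve}
make $P$ a candidate\;
\If{$j>0$}{
  \For{$e\in E$ and $a\in\{0,1,2\}$}{
    $I':=I$ with $P(e)$ changed to $a$\;
    make $\Solve(I',j-1)$ a candidate, unless this call fails\;
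  }
  \For{every split of $I$}{
    $Y_i':=\Solve(I_i,j-1)$ for $i=1,2$\;
    $J:=$ a set of minimum weight $w(J)$ with $\odd(Y_1'+Y_2'+C+J)=T$\;
    make $Y_1'+Y_2'+C+J$ a candidate, if all these exist\;
  }
}
return the lightest candidate that is a solution of $I$, or fail if there is none\;
\end{algorithm}

Theorem~\ref{thm:planar} will follow from the next statement.

\begin{theorem}\label{thm:rec}
Let $0\le j\le h$. Suppose that $I$ has width at most $(h-j)s+1$ and a solution $Y$ of error $L<(8/7)^j$. Then $\Solve(I,j)$ returns a solution of weight at most $w(Y)+11\delta jL$.
\end{theorem}

\subsection{Analysis of Algorithm~\ref{alg:solve}}

For the next two lemmas, fix a subproblem $I$ of width at most $(h-1)s+1$ and a solution $Y$. Let $D=P\Delta Y$ and suppose that $L=w(D)>0$. Note that $\odd(D)=\partial I$. Let $H$ be the set of vertices connected to an anchor in $Y+F$. Put $k=s/\delta$ and $\lambda=L/k$, so that
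\[
s\lambda=\delta L .
\]
We first choose the possible roots of the spokes.

\begin{lemma}\label{lem:roots}
There is a nonempty set $S$ of at most $10k\ln n$ vertices such that the following hold, where $U$ is the set of vertices within $w$-distance $\lambda$ of $S$.
\begin{enumerate}
\item[(a)] Every vertex of $H$ is within $w'$-distance $\lambda$ of $S$.
\item[(b)] Every component of $D$ that is not contained in $U$ has only even degrees.
\item[(c)] If a canonical $w'$-path avoids $U$, the components of $D$ that meet it have total weight at most $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $S=B\cup\partial I$, which has at most $2hs+2\le k$ elements. The edges of $Y$ outside $P$ belong to $D$, so $w'(Y+F)\le L$. Apply Observation~\ref{obs:net} with lengths $w'$ to each component of $Y+F$ that has an anchor, starting from an anchor. This adds at most $2k$ vertices and gives (a).

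Fewer than $k$ components of $D$ have weight above $\lambda$. Apply Observation~\ref{obs:net} with lengths $w$ to each of them, adding at most $3k$ vertices in total. These components now lie in $U$. Any other component lies in $U$ as soon as it contains a vertex of $S$. Since $\odd(D)\subseteq S$, we get (b).

Finally, draw $\lceil3k\ln n\rceil$ components of $D$ independently, with probabilities proportional to their weights, and add one vertex of each to $S$. The drawn components then lie in $U$. A path that meets components of total weight above $\lambda$ misses all the drawn ones with probability at most $(1-1/k)^{3k\ln n}\le n^{-3}$. There are at most $n^2$ canonical $w'$-paths, so some outcome satisfies (c). Altogether $|S|\le6k+\lceil3k\ln n\rceil\le10k\ln n$.
\end{proof}

\begin{lemma}\label{lem:split}
Suppose that no edge contributes more than $L/2$ to $w(D)$. Then there is a split whose subproblems $I_1,I_2$ have width at most that of $I$ plus $s$, and have solutions $Y_1,Y_2$ with the following properties.
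\begin{enumerate}
\item[(a)] Their errors satisfy $L_1,L_2\le\frac78L$ and $L_1+L_2\le(1+3\delta)L$.
\item[(b)] For any solutions $Y_1',Y_2'$ of $I_1,I_2$, the candidate $Y'=Y_1'+Y_2'+C+J$ is a solution of $I$, and
\[
w(Y')-w(Y)\le\sum_{i=1,2}\big(w(Y_i')-w(Y_i)\big)+8\delta L .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The spokes.}
Take $S$ and $U$ from Lemma~\ref{lem:roots}. Join every vertex of $U$ to $S$ by its shortest $w$-path, which stays in $U$. Join every other vertex to $U$ by its shortest $w'$-path. This gives a spanning forest $\Phi$ with root set $S$. Apply Lemma~\ref{lem:sep} with masses $D(e)w(e)$. We obtain at most $c_0\sqrt{10k\ln n}\le s$ paths.

Each path is a spoke. Its stem lies in $U$ and has weight at most $\lambda$, and its tail meets $U$ only in its first vertex $u$. Let $z$ be the last vertex of the tail that lies in $H$, or $z=u$ if there is none. By Lemma~\ref{lem:roots}(a), the tail from $u$ to $z$ has $w'$-length at most $\lambda$. Therefore
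\begin{equation}\label{eq:C}
w(C)\le w(P_0)+4\delta L .
\end{equation}
By the choice of $z$, every vertex of $H$ on a spoke lies on its bought part.

Every piece has mass at most $L/2$. Let $E_1$ be a single piece of mass at least $L/4$ if there is one, and otherwise the shortest prefix of the list with mass at least $L/4$. Then $w(D|_{E_i})\le\frac34L$ for $i=1,2$.

\medskip\noindent\emph{Parity.}
Let $K$ be the sum of the components of $D$ that meet $W\setminus U$. Lemma~\ref{lem:roots}(b) gives $\odd(K)=\emptyset$. Lemma~\ref{lem:roots}(c), applied to each tail without its first vertex, gives $w(K)\le\delta L$. Put $Y^+=Y+K$. If an edge $e$ has an end in $W\setminus U$, then
\begin{equation}\label{eq:even}
Y^+(e)-P(e)=\big(Y(e)-P(e)\big)+\big|Y(e)-P(e)\big|\quad\text{is even and nonnegative.}
\end{equation}
This applies to all edges of the tails, so $Y^+$ contains $P_0$. Let $\bar Y_i=(Y^+-P_0)|_{E_i}$. Then $\bar Y_i\Delta P_i=(Y^+\Delta P)|_{E_i}$. Consider a vertex of odd degree in this multiset. By~\eqref{eq:even} it is not in $W\setminus U$. If it is outside $W$, then all its edges lie in $E_i$, so it is a defect of $I$. Otherwise it lies on a stem.

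The stems form a forest of weight at most $\delta L$, whose set $S_0$ of roots has size at most $s$. Working from the leaves to the roots, choose a subset $J_i$ of this forest such that
\[
Y_i=\bar Y_i+J_i\qquad\text{satisfies}\qquad \odd(Y_i)\Delta\odd(P_i)\subseteq\partial I\cup S_0 .
\]
Let $T_i=\odd(Y_i)$ and $F'=F\cup Z$. Let $B'$ consist of $B$ and the roots of the spokes that meet $H$. Let $\mathcal Q_i$ be the partition of $B'$ given by the components of $Y_i+F'$. This defines a split, and the width has grown by at most $s$. Moreover,
\[
L_i=w(Y_i\Delta P_i)\le w(D|_{E_i})+w(K|_{E_i})+w(J_i).
\]
As $\delta\le1/16$, this proves (a).

\medskip\noindent\emph{Connectivity.}
Let $A=B\cup(W\cap H)$. We use two facts.
\begin{enumerate}
\item[(i)] Every vertex of $A$ is connected in $(V,Z)$ to a vertex of $B'$, and conversely.
\item[(ii)] A path in $Y+F$ with no inner vertex in $W$ lies in one piece. If this piece is in $E_i$, then the path lies in $Y_i+F'$.
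\end{enumerate}
Fact (i) follows from the choice of $z$ and $B'$. For (ii), note that subtracting $P_0$ affects only edges of $Z$.

To see that $Y_i$ solves $I_i$, follow a path in $Y+F$ from a terminal of $R_i$ towards an anchor, and stop at the first vertex of $B\cup W$. This vertex is in $A$. By (ii) and (i), the terminal is connected to $B'$ in $Y_i+F'$. The other requirements hold by definition.

Now let $Y_1',Y_2'$ be any solutions. The graph $Y'+F$ contains all edges of $Y_i'+F'$ for both $i$. We claim that two vertices of $A$ that are connected in $Y+F$ are also connected in $Y'+F$. A path between them lies in $H$. Cutting it at the vertices of $W$, we may assume that it has no inner vertex in $W$. By (ii) it lies in some $Y_i+F'$. By (i), its ends are connected in $(V,Z)$ to two vertices of $B'$, and these are in the same class of $\mathcal Q_i$. So they are connected in $Y_i'+F'$, which proves the claim.

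By the claim, each class of $\mathcal Q$ is connected in $Y'+F$, and each vertex of $A$ is connected to $B$. By (i), so is each vertex of $B'$, and hence each terminal in $R_1\cup R_2$. The remaining terminals lie in $W\cap H\subseteq A$.

\medskip\noindent\emph{Weight.}
We have $Y_1+Y_2+P_0=Y+K+J_1+J_2$. Hence
\[
w(Y_1)+w(Y_2)+w(P_0)\le w(Y)+3\delta L
\quad\text{and}\quad
\odd(Y_1'+Y_2'+C)=T\Delta\odd(J_1\Delta J_2).
\]
The second relation shows that $J$ exists and $w(J)\le w(J_1\Delta J_2)\le\delta L$. Together with~\eqref{eq:C}, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
We use induction on $j$, and we may assume that $Y$ is reduced. If $L=0$, then $Y=P$ is a candidate. This covers $j=0$, because the weights are positive integers.

Suppose that some edge $e$ contributes more than $L/2$ to the error. Changing $P(e)$ to $Y(e)$ brings the error below $L/2$, keeps the set of solutions, and increases the width by at most $2\le s$. The induction hypothesis gives the bound.

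Otherwise take the split of Lemma~\ref{lem:split}. The induction hypothesis applies to $Y_1$ and $Y_2$. The resulting candidate is a solution, and its weight exceeds $w(Y)$ by at most
\[
11\delta(j-1)(1+3\delta)L+8\delta L\le 11\delta jL,
\]
where we used $11\delta(j-1)\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:planar}}\label{sec:top}

The weights are now arbitrary positive numbers. Replace each $P(e)$ by $\min\{P(e),2\}$, and reduce $X^*$. This does not increase $w(X^*)+\eps w(P\Delta X^*)$. Indeed, on an edge with $X^*(e)\le2$ neither term grows. On any other edge, the first term drops by at least $2w(e)$ and the second becomes at most $2w(e)$. So we may assume that both multisets have multiplicities at most $2$.

For each edge $e^*$, the algorithm puts $u=\eps w(e^*)/(8m)$ and uses the weights $\hat w=\lceil w/u\rceil$. It adds a lightest $\odd(P)$-join to $P$ and reduces the result, obtaining $P'$. It then calls $\Solve(I,h)$ on the subproblem with prediction $P'$, terminals $R$, $T=F=\emptyset$, and one terminal as the only anchor. This subproblem has width $1$, and its solutions are the tours. The output is the lightest tour found, where $P$ itself is included if it is a tour. The running time is $n^{O(h^2s)}=2^{O(\eps^{-1}\log^5(n/\eps))}$.

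Let $\eta=w(P\Delta X^*)$. If $\eta=0$, then $P=X^*$ and we are done. Otherwise consider the run in which $e^*$ is the heaviest edge of $P\Delta X^*$. Then $w(e^*)\le\eta\le2m\,w(e^*)$, so
\[
2mu\le\eps\eta/4\qquad\text{and}\qquad \hat\eta:=\hat w(P\Delta X^*)\le\eta/u+2m\le18m^2/\eps .
\]
The multiset $P\Delta X^*$ contains an $\odd(P)$-join. Therefore $\hat w(P'\Delta X^*)\le2\hat\eta<(8/7)^h$. Since $11\delta h=\eps/4$, Theorem~\ref{thm:rec} yields a tour $X$ with
\[
w(X)\le u\,\hat w(X^*)+\tfrac\eps2\,u\hat\eta\le w(X^*)+2mu+\tfrac\eps2(\eta+2mu)\le w(X^*)+\eps\eta .
\]
This completes the proof.\qed

\section{Euclidean TSP in the plane}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $P=\{e:p_e\ge1/2\}$. An edge on which $P$ and $X^*$ disagree contributes at least half of its weight to $\eta(p,X^*)$. So $\eta(P,X^*)\le2\eta(p,X^*)$ for every tour $X^*$.

Draw all segments between input points, and subdivide them at input points and at crossings. This gives a connected planar graph with $O(n^4)$ vertices, weighted by length. The input points are its terminals. Replacing each segment by its path maps sets of segments to multisets of edges. This map preserves weight, sends tours to tours, and does not increase the weight of a symmetric difference. Apply Theorem~\ref{thm:planar} to the image of $P$ with accuracy $\eps/2$. Then shortcut an Euler tour of the component that contains the terminals.
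\end{proof}

\section{Lower bound: coefficient 2 in three dimensions}

This section proves Theorem~\ref{thm:space}. Its parameters are independent of those above, and we write $[a]=\{0,\dots,a-1\}$.

We first colour a set of points in the plane with $L$ colours. In a yes-instance, an almost straight curve of length about $L$ meets all colours. In a no-instance, long curves meet few colours, and closed curves need length almost $2$ per colour. We then use the third dimension to join the points of each colour by a predicted cycle.

The starting point is the following form of the hardness of set cover. For completeness, we derive it in Appendix~\ref{app:cover}.

\begin{proposition}[\cite{LY,Feige}]\label{prop:cover}
For every integer $K\ge1$ there are constants $k,f\ge2$ for which the following is NP-hard. Given $k$-element subsets $S_0,\dots,S_{q-1}$ of a universe $\mathcal U$ of size $km$, with each element in at most $f$ of them, distinguish between
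\begin{itemize}
\item yes-instances, in which $m$ of the sets partition $\mathcal U$, and
\item no-instances, in which every cover of $\mathcal U$ needs more than $(2K+1)m$ sets.
\end{itemize}
\end{proposition}

Fix an integer $K>224/(2-c)$ and such an instance. Let $\gamma=2^{-f}/k$, and choose a constant $h$ with $(1-\gamma)^h\le1/K$. Put
\[
t=Kh,\qquad M=2Ktq,\qquad b=kM^{f-1},\qquad N=mMb,\qquad L=KN^t .
\]
All these numbers are polynomially bounded. Note that $b\ge4$, $N\ge2q$ and $L\ge4K^3$.

\subsection{A colouring of the plane}

\paragraph{Slices.}
We cut the sets into slices so that using parts of many sets is no better, up to constants, than using whole sets. Identify $[N]$ with $\mathcal U\times[M]^f$. For each $u\in\mathcal U$, give the sets $S_a$ containing $u$ distinct indices $\iota(u,a)\in[f]$. For $a\in[q]$ and $\beta\in[M]$, define the \emph{slice}
\[
S_{a,\beta}=\{(u,\xi): u\in S_a,\ \xi_{\iota(u,a)}=\beta\}\subseteq[N].
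\]
It has $b$ elements.

\begin{observation}\label{obs:slices}
In a no-instance, any family of at most $KmM$ slices covers at most $(1-\gamma)N$ elements.
\end{observation}
\begin{proof}
At most $2Km$ sets have more than half of their slices in the family. They leave more than $m=|\mathcal U|/k$ elements $u$ uncovered. (We may assume that every element lies in some set, so otherwise $m$ further sets would complete a cover.) For each such $u$, at least a $2^{-f}$ fraction of the pairs $(u,\xi)$ is uncovered.
\end{proof}

Divide a second copy of $[N]$ into $m$ consecutive \emph{blocks}, and each block into $M$ consecutive \emph{boxes} of size $b$. For each $a\in[q]$, fix a map $\pi(\cdot,a)\colon[N]\to[N]$ that sends box number $\beta$ of every block bijectively onto $S_{a,\beta}$.

\paragraph{Sites and colours.}
Let $g_j=KbN^{j-1}$ for $j=1,\dots,t$. A \emph{site} is a point $(x,y)$ with
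\[
x=\tau+K\sum_{j=1}^t i_jN^{j-1},\qquad y=\sum_{j=1}^t a_jg_j,\qquad \tau\in[K],\ i_j\in[N],\ a_j\in[q].
\]
We call $x\in[L]$ its column, $y$ its row, and $\tau$ its \emph{type}. Its \emph{colour} is $(\tau,c_1,\dots,c_t)$, where
\[
c_j=\begin{cases}\pi(i_j,a_j)&\text{if }\tau h<j\le(\tau+1)h,\\ i_j&\text{otherwise.}\end{cases}
\]
There are $L$ possible colours. A curve \emph{sees} a colour if it passes through a site of that colour. Each type depends on the row only in its own range of scales. Thus a closed curve of a given length will be able to exploit only one of the $K$ types.

\begin{lemma}\label{lem:yes}
In a yes-instance there are sites $(x,y_x)$, $x\in[L]$, with distinct colours and
\[
y_0+\sum_{x=1}^{L-1}|y_x-y_{x-1}|+y_{L-1}\le L/K .
\]
\end{lemma}
\begin{proof}
Assign the $m$ sets of the partition to the $m$ blocks, and let $a(i)$ be the index of the set assigned to the block of $i$. Then $i\mapsto\pi(i,a(i))$ is a bijection of $[N]$. In each column choose the site with $a_j=a(i_j)$ for all $j$. These sites have distinct colours.

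The digit $a_j$ is constant on each of $L/(Mg_j)$ intervals of columns. Counting also a start and an end at value $0$, it changes at most $2L/(Mg_j)$ times. Each change contributes at most $qg_j$. The total over all $j$ is at most $2tqL/M=L/K$.
\end{proof}

For $0\le\tau\le K$, let $\ell_\tau=KN^{\tau h}$. Thus $\ell_0=K$ and $\ell_K=L$.

\begin{lemma}\label{lem:type}
In a no-instance, a curve of length at most $\ell_{\tau+1}$ sees at most $10\ell_{\tau+1}/K^2$ colours of type $\tau$.
\end{lemma}
\begin{proof}
Let $e=(\tau+1)h$. On the curve, $\lfloor x/\ell_{\tau+1}\rfloor$ takes at most two values. Fix one of them, and consider the sites of type $\tau$ on the curve that have this value. They agree on $c_j$ for all $j>e$. For $\tau h<j\le e+1$, let $u_jN^{e-j+1}$ be the number of distinct tuples $(c_j,\dots,c_e)$ among their colours. In particular $u_{e+1}\le1$.

Fix $j$ with $\tau h<j\le e$, and divide the plane into half-open grid squares of side $g_j$. The square containing a site determines $a_j,\dots,a_t$, the digits $i_{j+1},\dots,i_t$, and the box of $i_j$. Hence it determines $(c_{j+1},\dots,c_e)$ and a slice that contains $c_j$. An arc of length at most $g_j$ meets at most four squares. So the curve meets at most $4\ell_{\tau+1}/g_j=4mMN^{e-j}$ squares.

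Call a tuple $(c_{j+1},\dots,c_e)$ \emph{crowded} if the sites under consideration with this tuple occupy more than $KmM$ squares. At most $(4/K)N^{e-j}$ tuples are crowded. A crowded tuple occurs with at most $N$ values of $c_j$. By Observation~\ref{obs:slices}, any other tuple occurs with at most $(1-\gamma)N$ values. Therefore
\[
u_j\le(1-\gamma)u_{j+1}+4\gamma/K .
\]
After $h$ steps, $u_{\tau h+1}\le4/K+(1-\gamma)^h\le5/K$. The coordinates $c_1,\dots,c_{\tau h}$ have $N^{\tau h}$ possible values. So our sites have at most $(5/K)N^e=5\ell_{\tau+1}/K^2$ colours.
\end{proof}

\begin{lemma}\label{lem:no}
In a no-instance the following hold.
\begin{enumerate}
\item[(a)] A curve of length $\ell\ge L$ sees at most $20\ell/K$ colours.
\item[(b)] A closed curve of length $\ell$ sees at most $1+(\frac12+\frac{21}K)\ell$ colours.
\end{enumerate}
\end{lemma}
\begin{proof}
First consider a type with $\ell_{\tau+1}\le\ell$. Cut the curve into at most $2\ell/\ell_{\tau+1}$ arcs of length at most $\ell_{\tau+1}$. By Lemma~\ref{lem:type}, it sees at most $20\ell/K^2$ colours of this type. All such types together contribute at most $20\ell/K$, which proves (a).

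Now let the curve be closed. At most one type has $\ell_\tau\le\ell<\ell_{\tau+1}$. Its sites are at mutual distance at least $K$, and $\ell\ge K$, so it contributes at most $\ell/K$ colours.

The remaining types have $\ell<\ell_\tau$. Since $N\ge2q$, two rows that differ in a digit $a_j$ with $j>\tau h$ are at distance at least $g_{\tau h+1}/2\ge\ell_\tau$. So these digits are the same for all sites on the curve, and the colour of a site of type $\tau$ on the curve is determined by its column. A closed curve of length $\ell$ meets at most $1+\ell/2$ columns. Adding the three contributions gives (b).
\end{proof}

\subsection{The TSP instance and the prediction}

\paragraph{Wires.}
Let $\rho=1/(4L)$, and number the colours $1,\dots,L$. Distinct rows are at distance at least $g_1\ge4K$. For colour $i$, draw the following tree in the horizontal plane at height $4Li$:
\begin{itemize}
\item for each row $y$, a segment from $(-K,y+K)$ to $(L,y+K)$;
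\item a segment on the line $x=-K$ that joins all of these;
\item for each site $(x,y)$ of colour $i$, a \emph{stub} from $(x,y+K)$ to $(x,y)$.
\end{itemize}
In this plane, the boundary of the $\ell_\infty$-neighbourhood of radius $\rho$ of the tree is a simple closed polygon. At each site $(x,y)$ of colour $i$, it has a side from $(x-\rho,y-\rho)$ to $(x+\rho,y-\rho)$. Lower this side to height $0$, and reattach it by two vertical segments. These three segments form the \emph{leg} of the site. The resulting closed curve is the \emph{wire} $\Gamma_i$.

There is one more wire, the open polygonal path $\Gamma_0$ through
\[
v_0=(-K,0,0),\quad(-K,0,-K),\quad(L+K,0,-K),\quad v_1=(L+K,0,0).
\]
The wires are simple and pairwise disjoint. They consist of axis-parallel segments whose ends, called \emph{corners}, lie in $\rho\Z^3$. Two points that lie on different wires and not on legs are at distance at least $4L$.

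\paragraph{Cities.}
Let $\Omega$ be a polynomially bounded integer that is at least the number of corners, and at least the total length of the wires plus $2L+1$ times the diameter of their union. Put $\theta=\rho/\Omega$ and $\sigma=\theta/\Omega$. The cities are the points of $\sigma\Z^3$ on the wires. The prediction $P$ consists of the pairs of cities that are consecutive on a wire. It has $L+1$ components, and $\odd(P)=\{v_0,v_1\}$. The instance has polynomial size, and scaling by $1/\sigma$ would make the coordinates integers. Adding to $P$ the edge $v_0v_1$ and a doubled edge from $v_0$ to each closed wire shows that $\OPT\le\Omega$.

\begin{lemma}\label{lem:forced}
Every optimal tour $X$ satisfies $w(P\setminus X)\le5$. Consequently,
\[
w(P\Delta X)\le \OPT-w(P)+10 .
\]
\end{lemma}
\begin{proof}
We first show that no edge of $X$ has a city in its interior. View $X$ as a closed walk that stops at every city it passes. Suppose that it stops at $z$ twice, in the order $u,z,v,\dots,u',z,v'$. Either stop could be omitted, also after reversing the part between them. By optimality, $z$ lies on each of the segments $uv$, $u'v'$ and $uu'$. No step passes over a city, so $u'=v$ and $v'=u$. Thus all steps at $z$ lie on one line, and each of them is taken at least twice. A neighbour of $z$ is either visited once, and then has no other neighbour, or is visited twice, and then the same argument applies to it. So all cities lie on one line, which is false.

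The edges of $P$ that lie within distance $\theta$ of a corner, measured along the wire, have total weight at most $2\theta\Omega\le1$. Take any other edge of $P\setminus X$ and one of its ends $v$. The tour has an edge at $v$ that is not in $P$. By the previous paragraph, this edge leads to a city outside the wire segment of $v$. Every other segment is either at distance at least $\rho$ from this one, or meets it at a right angle in a corner. So the edge has length at least $\theta$. The tour has at most $\Omega/\theta$ such edges, and each of them is adjacent to at most four edges of $P$. These have total weight at most $4\sigma\Omega/\theta=4$.

The last claim follows from $w(P\Delta X)=w(X)-w(P)+2w(P\setminus X)$.
\end{proof}

\begin{lemma}\label{lem:three}
In a no-instance, every tour $X$ satisfies $w(P\Delta X)\ge(3-214/K)L$.
\end{lemma}
\begin{proof}
We may assume that $w(P\Delta X)<3L$. Since $\odd(P\Delta X)=\{v_0,v_1\}$, this set decomposes into a path from $v_0$ to $v_1$ and some cycles. For each such part $A$, let $\nu(A)$ be the number of wires on which it has a vertex, minus one. Together the parts connect all $L+1$ wires, so $\sum_A\nu(A)\ge L$.

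Each part $A$ is shorter than $3L$. Hence all its vertices that are not on legs lie on a single wire. For every wire on whose legs $A$ has a vertex, choose one such vertex. Project $A$ to the plane of the sites, and move each chosen vertex to the site of its leg. This produces a curve $\tilde A$ of length at most $w(A)+4\rho L=w(A)+1$ that sees at least $\nu(A)$ colours.

\emph{The path.} Both $A$ and $\tilde A$ have length at least $L$. Lemma~\ref{lem:no}(a) gives $\nu(A)\le20(3L+1)/K\le61L/K$.

\emph{A cycle of length $\ell\ge K$.} Lemma~\ref{lem:no}(b) gives
\[
\nu(A)\le1+\big(\tfrac12+\tfrac{21}K\big)(\ell+1)\le\big(\tfrac12+\tfrac{23}K\big)\ell .
\]

\emph{A cycle of length $\ell<K$.} If $\nu(A)\ge1$, then $A$ has a vertex on a leg, say in row $y$. Every wire point within distance $K/2$ of this vertex lies on the leg, or alongside the stub, of a site in row $y$. Its $x$-coordinate is within $\rho$ of the column of that site. Different wires give different columns. Therefore $\ell\ge2(\nu(A)-2\rho)\ge(2-4\rho)\nu(A)$, and again $\nu(A)\le(\frac12+\frac{23}K)\ell$.

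It follows that the cycles have total length at least
\[
\frac{(1-61/K)L}{\frac12+\frac{23}K}\ge\Big(2-\frac{214}K\Big)L .
\]
The path adds at least $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
In a yes-instance, take the sites of Lemma~\ref{lem:yes}. Add to $P$ the path from $v_0$ through the cities $(x-\rho,y_x-\rho,0)$, $x=0,\dots,L-1$, to $v_1$. The result is connected and has even degrees. The path has length at most $L+2K+L/K+2\rho\le(1+2/K)L$. Hence $\OPT\le w(P)+(1+2/K)L$. By Lemma~\ref{lem:forced}, the error of $P$ with respect to every optimal tour is at most $(1+3/K)L$. Thus
\[
\OPT+c\,\eta\le w(P)+(1+c+9/K)L .
\]
In a no-instance, Lemmas~\ref{lem:forced} and~\ref{lem:three} give
\[
\OPT\ge w(P)+(3-215/K)L .
\]
Since $K>224/(2-c)$, the second bound exceeds the first by a constant fraction of $L$. So the weight of a tour of weight at most $\OPT+c\,\eta$ distinguishes the two cases.
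\end{proof}

\section{Conclusions}

In the plane and in planar graphs, quasi-polynomial time suffices to bring the excess weight of a tour down to an arbitrarily small fraction of the prediction error. In three dimensions the coefficient $2$ of~\cite{EGPV} is optimal, although TSP itself has an approximation scheme there. Our algorithm is far too slow to serve as a practical decoder. The main open question is whether $\OPT+\eps\eta$, or even $\OPT+c\,\eta$ for some $c<2$, can be achieved in the plane in polynomial time.

\appendix
\section{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

This is the reduction of Lund and Yannakakis~\cite{LY} with constant parameters. A Label Cover instance is a bipartite graph with edge set $E$ and a map $\varphi_e\colon\Sigma\to\Sigma$ for each edge. A labelling $a$ of the vertices satisfies $e=uv$, with $u$ on the left, if $\varphi_e(a_u)=a_v$. For every $\zeta>0$, it is NP-hard to distinguish instances in which some labelling satisfies all edges from those in which every labelling satisfies less than a $\zeta$ fraction. This holds for biregular graphs whose degrees and alphabet size are constants depending on $\zeta$~\cite{ALMSS,Raz,Feige}.

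Replace every vertex by as many copies as its degree, and join all copies of adjacent vertices. The graph becomes $d$-regular for a constant $d$. The best satisfiable fraction is unchanged, as one sees by choosing a random copy of each vertex. Let $m$ be the number of vertices.

The universe is $E\times\{0,1\}^\Sigma$. For a left vertex $u$, a right vertex $v$ and a label $a$, we take the sets
\[
\{(e,z):u\in e,\ z_{\varphi_e(a)}=0\}\qquad\text{and}\qquad\{(e,z):v\in e,\ z_a=1\}.
\]
Each set has $k=d\,2^{|\Sigma|-1}$ elements, and the universe has $km$ elements. Each element lies in at least one and at most $f=2|\Sigma|$ sets. A labelling that satisfies all edges selects $m$ sets that partition the universe.

Put $K'=2K+1$, and suppose that at most $K'm$ sets form a cover. They assign a list $\Lambda_v$ of labels to each vertex $v$. For every edge $e=uv$, the sets $\varphi_e(\Lambda_u)$ and $\Lambda_v$ intersect. Otherwise, a vector $z$ equal to $1$ on the first and to $0$ on the second would give an uncovered element $(e,z)$. By regularity, the average of $|\Lambda_u|+|\Lambda_v|$ over the edges is at most $2K'$. So $|\Lambda_u|\,|\Lambda_v|\le4K'^2$ for at least half of the edges. Choosing each label at random from its list satisfies, in expectation, at least a $1/(8K'^2)$ fraction of the edges. Taking $\zeta=1/(8K'^2)$ completes the proof.\qed

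\end{document}
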